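# Fixed-time Control under Safety and Input Constraints: A Sharp Threshold in the Number of Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long a deadline must be if bounded inputs are to keep every safe state safe and place it in a goal set at the deadline. The plant is the single integrator in $\mathbb R^n$, the safe set is a smooth, compact, connected polynomial sublevel set, and the goal is a round ball. We allow $k$ controllers, one of which is selected at the initial time. Each controller either depends continuously on the initial state or is a feedback judged by all its Filippov solutions. For every $n\ge6$, we construct safe sets diffeomorphic to a ball on which the minimum time is at most 1 and $n$ controllers meet every deadline above 2. On the same sets, $n-1$ controllers need a deadline that outgrows every computable function of the size of the data. The quadratic program of Garg, Arabi and Panagou, suitably tuned, solves these instances, but it can do so only when the product of the input bound and the deadline is this large. Finally, for contractible safe sets, we show that a computable bound on the deadline exists if and only if $k\ge n$ or $n\le3$. The cases $n=4,5$ use a recent preprint on balanced group presentations.

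## 1 Introduction

Time-critical tasks ask a system to be in a goal set at a given time while respecting state and input constraints. A common design combines control barrier functions [2] with fixed-time Lyapunov conditions [3] in a Quadratic Program (QP). The authors in [1] add slack variables that keep this QP feasible under input bounds. They relate the fixed-time domain of attraction to the control authority and the deadline. In particular, their Theorem 2 covers the whole interior of the safe set when the convergence slack is non-positive. Their Remark 1 suggests that a sufficiently large input bound or deadline makes this possible. This raises two questions: how large is sufficient, and can a richer controller do substantially better?

Existing bounds on the deadline do not answer these questions. The authors in [4] compute the shortest deadline for a particular family of time-varying barriers. The bounds in [5] limit the speed of each individual trajectory. The survey [6] distinguishes the minimum over open-loop inputs from the minimum over a single feedback, and lists the determination of achievable deadlines as an open problem.

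Topology supplies a different kind of limit. The number of continuous rules needed to plan motions is studied in [7], and one rule suffices on a ball. On closed orientable manifolds, one additional rule yields optimal *average* path length [8]. Planning along exact geodesics is studied in [9]. A deadline, in contrast, bounds the *worst-case* length.

In this paper, we determine how many controllers are needed before any computable worst-case guarantee is possible for the single integrator. The contributions are as follows:

- First, we show that $n+1$ controllers approach the minimum time, and that $n$ controllers lose at most the inradius of the safe set (Theorem 1).
- Then, for $n\ge6$, we construct safe sets diffeomorphic to a ball on which $n-1$ controllers need a deadline exceeding any computable function of the size of the data (Theorem 2). This is the main result.
- Finally, we classify all pairs $(n,k)$ for contractible safe sets, using [12] when $n=4,5$ (Theorem 3), and we derive the consequences for the QP of [1] (Corollary 1).

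The idea of turning undecidability into geometric lower bounds is due to Gromov [10] and Nabutovsky [11]. The closest result is [11], on algebraic hypersurfaces that are diffeomorphic to spheres but uncomputably hard to deform to round ones. Our bound for *one* controller is an adaptation of that method. The new result is that the bound survives splitting the initial states among $n-1$ controllers, and fails for $n$. Its proof uses a domain in $\mathbb R^n$ that carries an essential $(n-1)$-torus and yet becomes contractible when a single disc is attached.

**Organization:** Section 2 states the problem and Section 3 collects preliminaries. Section 4 gives the upper bounds. Section 5 contains the main results, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $|x|_S=\inf_{y\in S}|x-y|$. The closed disc, the sphere and the torus of dimension $k$ are $\mathbb D^k$, $\mathbb S^k$ and $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. A space is *acyclic* if it has the integral homology of a point. A *rational polyhedron* is a finite union of simplices with rational vertices, and PL stands for piecewise linear. Computable functions are total functions $\mathbb N\to\mathbb N$.

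Consider the system
$$\dot x=u,\qquad x\in\mathbb R^n,\qquad u\in\mathcal U=[-1,1]^n. \tag{1}$$
By rescaling time, a deadline $T$ under the bound $|u|\le u_M$ is equivalent to the deadline $u_MT$ for (1).

**Assumption 1.** The safe set $S_S=\{h_S\le0\}$ is compact and connected, where $h_S$ is a polynomial with integer coefficients and $\nabla h_S\ne0$ on $\{h_S=0\}$. The goal set is $S_G=\{\|x\|\le1/m\}$ for a positive integer $m$, and it lies in $D:=\operatorname{int}(S_S)$.

Such a pair $(h_S,m)$ is an *instance*. Its *size* is the largest of $m$, the degree of $h_S$, and the absolute values of the coefficients of $h_S$. Every instance satisfies Assumptions 1 and 2 of [1].

A trajectory of (1) is *successful with deadline $T$* if $x(t)\in S_S$ on $[0,T]$ and $x(T)\in S_G$. This is the requirement of [1, Problem 1], with zero input after $T$. Merely passing through the goal at an earlier time is not enough.

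**Definition 1 (Mode).** A mode with deadline $T$ is one of the following:

(a) A continuous map $D\to C([0,T],\mathbb R^n)$ that assigns to each $x_0$ a trajectory of (1) starting at $x_0$. It *serves* $x_0$ if this trajectory is successful.

(b) A Borel feedback $u:[0,T]\times\mathbb R^n\to\mathcal U$. It *serves* $x_0$ if all its Filippov solutions [13] from $x_0$ are successful.

Type (a) includes static, time-varying and dynamic controllers whose solutions depend continuously on the initial state. Type (b) needs neither continuity nor uniqueness of solutions.

**Definition 2 (Deadlines).** $T_k$ is the infimum of the deadlines for which there are $k$ modes such that each $x_0\in D$ is served by at least one of them. The *minimum time* $T^\star$ is the supremum, over $x_0\in D$, of the infimum of the deadlines of successful trajectories from $x_0$.

In words, a supervisor sees $x_0$ and selects a mode once, by an arbitrary rule. Clearly $T_1\ge T_2\ge\dots\ge T^\star$.

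**Problem 1.** Given $n$ and $k$, is there a computable function $\varphi$ such that $T_k\le\varphi(N)$ for every instance in $\mathbb R^n$ of size at most $N$ whose safe set is contractible?

## 3 Preliminaries

### 3.1 The fixed-time QP

Let $h_G\in\mathcal C^1$ satisfy $\{h_G\le0\}=S_G$. For $x\in D\setminus S_G$ and the input bound $u_M$, the QP of [1] reads
$$\begin{aligned}\min_{v,\delta_1,\delta_2}\quad&\tfrac12v^TH_uv+\tfrac12w_1\delta_1^2+q_1\delta_1+\tfrac12w_2\delta_2^2\\ \text{s.t.}\quad&|v|\le u_M,\\&\nabla h_G\cdot v\le\delta_1h_G-\alpha\big(h_G^{1+1/\mu}+h_G^{1-1/\mu}\big),\\&\nabla h_S\cdot v\le-\delta_2h_S.\end{aligned}\tag{2}$$
Here $H_u$ is positive diagonal, $w_1,w_2,q_1>0$, $\mu>1$, and $\alpha=\mu\pi/(2T_{ud})$ for a user-defined time $T_{ud}$. Denote the solution by $(v^\star,\delta_1^\star,\delta_2^\star)$. The *QP feedback* equals $v^\star$ on $D\setminus S_G$ and zero elsewhere.

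**Lemma 1.**

(i) If $\delta_1^\star\le0$ on $D\setminus S_G$, then the QP feedback serves all of $D$ with deadline $T_{ud}$. If $\delta_1^\star\le2\alpha r$ there, with $0<r<1$, then it does so with deadline $2T_{ud}/\sqrt{1-r^2}$.

(ii) Let $u_M=1$ and let $S_S$ be diffeomorphic to $\mathbb D^n$. Then there are a smooth proper $h_G$ and weights such that $\delta_1^\star<0$ on $D\setminus S_G$ for all sufficiently large $T_{ud}$.

Part (i) adapts Theorems 2 and 3 of [1] to our setting, without strict complementary slackness. The proof is given in Appendix A.

### 3.2 Results from topology and computability

Besides standard algebraic and PL topology [14], we use the following results.

- **(F1)** First-order statements about real polynomials with rational coefficients are decidable. Compact semialgebraic sets can be triangulated effectively. A $\mathcal C^1$ semialgebraic function has finitely many critical values. See [15].
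- **(F2)** (Adian, Rabin, Novikov; see [16].) From a Turing machine one can compute a finite presentation of a group $G$ with $H_1(G)=H_2(G)=0$, such that $G$ is trivial if and only if the machine halts on the empty input.
- **(F3)** (Smale; see [17, §9].) For $n\ge6$, a compact contractible smooth $n$-manifold with simply connected boundary is diffeomorphic to $\mathbb D^n$.
- **(F4)** (Zeeman [18].) The square knot is the transverse intersection of an unknotted 2-sphere in $\mathbb S^4$ with the equatorial $\mathbb S^3$.
- **(F5)** Let $S$ be a compact smooth domain with inner unit normal $\nu$. For $y\in\partial S$, let $\ell(y)$ be the largest $t$ such that $y$ is a Euclidean nearest boundary point of $y+t\nu(y)$. Then $\ell$ is positive and continuous [19].
- **(F6)** ([12, Theorem B].) No algorithm decides whether a presentation with equally many generators and relators, called *balanced*, defines the trivial group.

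The preprint result (F6) is used only for $n=4,5$.

## 4 Achievable deadlines under input constraints

### 4.1 Motivating example

Let $S_S$ be a planar annulus. One continuous mode cannot serve a circle around the hole, because its trajectories would contract that circle. Two modes suffice, one passing on each side. In the same way, an essential torus $\mathbb T^k$ defeats $k$ modes.

A ball has no essential tori. However, it can contain a torus whose loops are so hard to contract that short trajectories cannot do it. We construct such tori in Section 5. First, we show that no such obstruction affects $n$ modes.

### 4.2 Upper bounds

Since $\partial S_S$ is smooth, the following holds for every $\varepsilon>0$:

$(\ast)$ Each point of $S_S$ has a neighborhood in $S_S$ whose points are all joined to one point of $D$ by segments in $S_S$ of length at most $\varepsilon$.

**Lemma 2.**

(i) From an instance, one can compute an integer $L$ such that each point of $S_S$ is joined to the origin within $S_S$ by at most $L$ segments of length at most 1. In particular, $T^\star\le L$ and $S_S\subset[-L,L]^n$.

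(ii) There is an algorithm that halts on every instance with contractible $S_S$ and returns a finite upper bound on $T_1$.

**Proof.** (i) Such an $L$ exists by $(\ast)$, compactness, and connectedness of $D$. Each candidate $L$ can be tested by (F1).

(ii) Take a smooth contraction of $S_S$ to the origin that starts along a strictly inward vector field and lies in $D$ for $t\in(0,1]$. Write it as $x+tW_0(x,t)$. If a rational polynomial map $W$ is uniformly close to $W_0$, then $H=x+tW$ maps $S_S\times[0,1]$ into $S_S$ and $S_S\times\{1\}$ into $S_G$. For small $t$ this follows from strict inwardness, and for the remaining $t$ from compactness. Search for such a $W$ using (F1). Then $T_1\le\max|\partial_tH|$. ∎

The next proof uses the classical covering argument that bounds Lusternik–Schnirelmann category by dimension [20].

**Theorem 1.** For every instance, $T_{n+1}=T^\star$ and $T_n\le T^\star+\rho$, where $\rho$ is the radius of the largest Euclidean ball in $S_S$.

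**Proof.** Fix $\varepsilon>0$, and let $s$ be smaller than a Lebesgue number of the cover in $(\ast)$. Suppose that $A\subset S_S$ is a finite disjoint union of compact sets of diameter at most $s$. From each piece, move straight to a common point of $D$ in time $\varepsilon$, and then follow one successful trajectory with deadline $T^\star+\varepsilon$.

This assignment is continuous on $A$. The displacements $x(\cdot)-x_0$ lie in the convex set of 1-Lipschitz paths starting at zero. Hence Dugundji's extension theorem [21] gives a mode that serves $A\cap D$ with deadline $T^\star+2\varepsilon$.

For $a\in\mathbb R^n$, let $d_i(x)$ be the distance from $(x_i-a_i)/s$ to $\mathbb Z$. Given disjoint non-empty open intervals $J_1,\dots,J_k\subset(0,\frac12)$, define
$$A_j=\{x\in S_S\mid d_i(x)\notin J_j\text{ for }i=1,\dots,n\}.$$
Each $A_j$ is a set of the above kind. If $k=n+1$, the $n$ numbers $d_i(x)$ miss some $J_j$, so the sets $A_j$ cover $S_S$. This proves $T_{n+1}=T^\star$.

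For $k=n$, define $R(x)=y+\ell(y)\nu(y)$, where $y$ is a nearest boundary point of $x$. A point $y+t\nu(y)$ with $t<\ell(y)$ has only one nearest boundary point. Hence $R$ is well defined, and it is continuous by (F5). Such points lie outside $\Sigma=R(S_S)$, so the compact set $\Sigma$ is nowhere dense. The segment from $x$ to $R(x)$ lies in $S_S$ and has length at most $\rho$.

Choose distinct $b_1,\dots,b_n\in(0,\frac12)$. The points at which $(d_1,\dots,d_n)$ is a permutation of $(b_1,\dots,b_n)$ form the translate by $a$ of a fixed countable set. By Baire's theorem, we can choose $a$ so that this set misses $\Sigma$. By compactness, $A_1,\dots,A_n$ then cover $\Sigma$ whenever the intervals $J_j\ni b_j$ are short enough.

On the closed set $R^{-1}(A_j)$, move to $R(x_0)$ in time $\rho$ and continue as above. Extending these assignments gives $n$ modes with deadline $T^\star+\rho+2\varepsilon$. ∎

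## 5 Main results

### 5.1 Construction of the safe sets

We first build a domain in which one loop controls an entire torus of codimension one.

**Lemma 3.** For every $n\ge3$, there are a compact connected PL $n$-manifold $M$ and a handle $\Delta=\mathbb D^2\times\mathbb D^{n-2}$, attached along $\mathbb S^1\times\mathbb D^{n-2}\subset\partial M$, with the following properties. Here $c=\mathbb S^1\times\{0\}$, and $F$ is the closure of $\partial M\setminus(\mathbb S^1\times\mathbb D^{n-2})$.

(a) $M\cup\Delta$ has a PL embedding in $\mathbb R^n$.

(b) The inclusion $c\subset M$ is an isomorphism on homology, and $c$ normally generates $\pi_1(M)$.

(c) $F$ is connected, and $\pi_1(F)$ is normally generated by $\mathbb S^1\times\{q\}$, where $q\in\partial\mathbb D^{n-2}$.

(d) There is a map $\tau:\mathbb T^{n-1}\to M$ that is injective on $\pi_1$.

The proof is given in Appendix B.

Next, we replace a small part of the disc spanning $c$ by a polyhedron whose contractibility is undecidable. For $n\ge6$, an *input* $e$ is a Turing machine, and it is *positive* if it halts. For $n=4,5$, an input is a balanced presentation of a perfect group, and it is positive if the group is trivial. Perfectness is decidable, so by (F6) positivity is undecidable in this case as well.

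**Lemma 4.** Let $n\ge4$. From an input $e$, one can compute an acyclic rational polyhedron $V\subset\mathbb R^n$ of dimension at most 3 that meets the plane $\Pi=\mathbb R^2\times\{0\}$ exactly in a simple closed polygon $C$. If $e$ is positive, then $V$ is contractible. Otherwise, $C$ has infinite order in $\pi_1(V)$.

The proof is given in Appendix C. Combining the two lemmas gives the instances.

**Lemma 5.** Let $n\ge4$. From an input $e$, one can compute an instance $I_e$, a rational $\eta>0$, and a rational PL map $\tau:\mathbb T^{n-1}\to D$ such that:

(i) $S_S\subset[-1,1]^n$ and $T^\star\le1$.

(ii) If $e$ is positive, then $S_S$ is contractible, and for $n\ge6$ it is diffeomorphic to $\mathbb D^n$.

(iii) If $e$ is not positive, then $\tau$ is injective on $\pi_1$ as a map into $\Omega=\{x\mid|x|_{S_S}\le6\eta\}$.

The proof is given in Appendix D.

### 5.2 A finite test for short deadlines

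Definition 1 imposes no modulus of continuity on a mode. The input bound nevertheless reduces what we need to a finite search.

**Lemma 6.** Let $n\ge4$. There is a decidable property $\mathrm{Test}(e,T)$ of inputs $e$ and positive integers $T$ such that:

(i) If $\mathrm{Test}(e,T)$ holds, then $e$ is positive.

(ii) If $T_{n-1}<T$ for $I_e$, then $\mathrm{Test}(e,T)$ holds.

**Proof.** Put $k=n-1$. Compute a Lipschitz constant $\Lambda$ of $\tau$ and an integer $p\ge\max\{3,T/\eta,\Lambda/\eta\}$. Form a finite graph whose vertices are the tuples $(\xi,y_0,\dots,y_p)$, with $\xi\in(p^{-1}\mathbb Z/\mathbb Z)^k$ and $y_i\in\eta\mathbb Z^n$, that satisfy
$$|y_0-\tau(\xi)|\le2\eta,\quad|y_{i+1}-y_i|\le2\eta,\quad|y_i|_{S_S}\le2\eta,\quad|y_p|_{S_G}\le2\eta\tag{3}$$
for all applicable $i$. Two vertices are adjacent if $|y_i-y_i'|\le2\eta$ for all $i$, and $\xi'-\xi$ is represented by a vector in $\{-1/p,0,1/p\}^k$. This vector is unique, and we call it the *displacement* of the directed edge.

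Let $\mathrm{Test}(e,T)$ state that some closed walk has non-zero total displacement. The graph is computable by (F1), and it suffices to check a basis of its cycles. Thus the property is decidable.

*Proof of (i).* Take such a walk, with vertices $(\xi^l,y^l_0,\dots,y^l_p)$. Joining the points $\xi^l$ along the displacements gives a loop $\sigma$ that is non-zero in $\pi_1(\mathbb T^k)=\mathbb Z^k$.

Interpolate the array $(y_i^l)$ bilinearly in $(i,l)$. Each cell lies within $4\eta$ of one of its corners, and hence in $\Omega$. So the closed polygons $(y_0^l)_l$ and $(y_p^l)_l$ are homotopic in $\Omega$. The second polygon lies in the convex set $\{|x|_{S_G}\le2\eta\}\subset\Omega$, so it is null-homotopic.

On step $l$, both the first polygon and $\tau\circ\sigma$ lie within $3\eta$ of $y_0^l$. They are therefore linearly homotopic in $\Omega$. Hence $\tau\circ\sigma$ is null-homotopic in $\Omega$, and $e$ is positive by Lemma 5(iii).

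*Proof of (ii).* Take $k$ modes that together serve $D$ with a deadline below $T$, and extend their trajectories to $[0,T]$ by zero input. Call a trajectory *nearly successful* if $|x(t)|_{S_S}<\eta$ for all $t$ and $|x(T)|_{S_G}<\eta$. This is an open condition.

First, we remove the modes of type (b). Convolve each such feedback in $x$ with a smooth probability kernel of radius $1/i$. The result has values in $\mathcal U$ and is Lipschitz in $x$, so it defines a mode of type (a). We claim that, for large $i$, each point of $\tau(\mathbb T^k)$ has a nearly successful trajectory in some mode.

Otherwise, along a subsequence, there are failing points $x_0^i\to x_0\in\tau(\mathbb T^k)$. Take an original mode that serves $x_0$. If it has type (a), continuity gives a contradiction. If it has type (b), the smoothed trajectories from $x_0^i$ have a uniformly convergent subsequence, with limit $x(\cdot)$. For each $r>0$, their velocities eventually lie in the closed convex hull of the essential values of $u(t,\cdot)$ on the $r$-ball about $x(t)$. This property passes to weak limits, so $x(\cdot)$ is a Filippov solution from $x_0$. It is therefore successful, again a contradiction.

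We now have $k$ modes of type (a). Let $O_j$ be the set of $\xi$ for which mode $j$ is nearly successful from $\tau(\xi)$. These open sets cover $\mathbb T^k$.

Some $O_j$ contains a loop $\sigma$ that is non-zero in $\pi_1(\mathbb T^k)$. Otherwise, the $j$-th generator of $H^1(\mathbb T^k;\mathbb Z)$ would vanish on $O_j$ and lift to $H^1(\mathbb T^k,O_j)$. The product of the $k$ generators would then come from $H^k(\mathbb T^k,\bigcup_jO_j)=0$, whereas it is non-zero. This is the usual cup-length argument [20].

Sample $\sigma$ so finely that its lift to $\mathbb R^k$ moves by less than $1/p$ between samples, and consecutive trajectories of mode $j$ differ by at most $\eta$. Round each sample to a nearest grid point $\xi$. Round its trajectory at time $iT/p$ to a nearest point $y_i\in\eta\mathbb Z^n$. The rounding errors are at most $1/(2p)$ and $\eta/2$, respectively. Since trajectories are 1-Lipschitz, (3) holds, and consecutive vertices are equal or adjacent. The resulting closed walk has total displacement $[\sigma]\ne0$. ∎

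### 5.3 The lower bound and the threshold

**Theorem 2.** Let $n\ge6$ and let $\varphi$ be computable. For every sufficiently large $N$, there is an instance of size at most $N$ whose safe set lies in $[-1,1]^n$, is diffeomorphic to $\mathbb D^n$, and satisfies
$$T_{n+1}=T^\star\le1,\qquad T_n\le2,\qquad\varphi(N)<T_{n-1}\le\dots\le T_1<\infty.$$
Moreover, for a suitable $h_G$ and weights, the QP feedback serves all of $D$ whenever $T_{ud}$ is sufficiently large.

**Proof.** For a computable sequence of machines $e_0,e_1,\dots$, define
$$N_j=\max\{j,\operatorname{size}(I_{e_0}),\dots,\operatorname{size}(I_{e_j})\},\qquad t_j=1+\max_{N\le N_{j+1}}\varphi(N).$$
These numbers are computed from the descriptions of the machines, without running them. By Kleene's recursion theorem with a parameter, we can choose the sequence so that $e_j$ computes $t_j$ and then halts if and only if $\mathrm{Test}(e_j,t_j)$ fails.

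If $\mathrm{Test}(e_j,t_j)$ held, then $e_j$ would halt by Lemma 6(i), contrary to its definition. So the test fails and $e_j$ halts. By Lemma 5(ii), the safe set of $I_{e_j}$ is a ball. By Lemma 6(ii), this instance has $T_{n-1}\ge t_j$.

Given $N\ge N_0$, choose $j$ with $N_j\le N<N_{j+1}$. Then $I_{e_j}$ has size at most $N$, and $T_{n-1}\ge t_j>\varphi(N)$. Lemma 5(i) gives $T^\star\le1$ and $\rho\le1$, so Theorem 1 gives the bounds on $T_n$ and $T_{n+1}$. Lemma 1 gives the last assertion, and hence $T_1<\infty$. ∎

**Theorem 3.** Problem 1 has a positive answer if and only if $k\ge n$ or $n\le3$. The negative answer for $n=4,5$ relies on (F6).

**Proof.** There are finitely many instances of size at most $N$, and they can be listed by (F1). If $k\ge n$, Theorem 1 and Lemma 2(i) give the computable bound $T_k\le2L$ for each of them.

Let $n\le3$. An acyclic $S_S$ has a sphere as its boundary, so it is a ball by the Schoenflies and Alexander theorems. Contractibility is therefore equivalent to acyclicity, which is decidable. Apply Lemma 2(ii) to the contractible instances in the list and take the maximum.

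Let $n\ge4$ and $k<n$, and suppose that $\varphi$ solves Problem 1. For positive $e$, we have $T_{n-1}\le T_k\le\varphi(\operatorname{size}(I_e))$. By Lemma 6, $e$ is then positive if and only if $\mathrm{Test}(e,1+\varphi(\operatorname{size}(I_e)))$ holds. This decides positivity, a contradiction. ∎

**Remark 1.** Lemma 2(ii) does not conflict with Theorem 2. For a safe set known to be a ball, a search eventually finds a valid deadline. What cannot be bounded by a computable function of the size is the deadline that it finds.

### 5.4 Consequences for the input bound and the slack

**Corollary 1.** Consider an instance from Theorem 2, and the QP (2) with any $h_G$, weights, $\mu$ and $u_M$.

(i) If $u_MT_{ud}\le\varphi(N)$, then the QP feedback fails to serve some $x_0\in D$ with deadline $T_{ud}$, and $\delta_1^\star>0$ somewhere in $D\setminus S_G$.

(ii) If $2u_MT_{ud}<\varphi(N)$, then
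$$\sup_{D\setminus S_G}\frac{\delta_1^\star}{2\alpha}\ge\sqrt{1-\Big(\frac{2u_MT_{ud}}{\varphi(N)}\Big)^2}.$$

**Proof.** If the feedback serves $D$ with deadline $T$, then $u_MT\ge T_1>\varphi(N)$. Both claims now follow from Lemma 1(i). ∎

In brief, more time does enlarge the domain of attraction to all of $D$ on these instances, as [1] anticipates. However, no computable function of the size says how much time or control authority is enough. Redesigning the goal function does not help, and neither does selecting initially among $n-1$ different QPs.

## 6 Conclusions

We studied safe fixed-time control of the single integrator with bounded inputs. For $n\ge6$, even on safe sets diffeomorphic to a ball, $n-1$ controllers can need an uncomputably long deadline, while $n$ controllers lose at most the inradius. Using [12], the same threshold holds for contractible safe sets in dimensions 4 and 5.

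Three questions remain. We do not know whether the safe sets can be taken diffeomorphic to balls for $n=4,5$. We do not know the growth rate of the worst deadline for $n=3$. Finally, our supervisor selects a mode once, and it would be useful to find the corresponding threshold when a bounded number of later switches is allowed.

## References

[1] K. Garg, E. Arabi, D. Panagou. Fixed-time control under spatiotemporal and input constraints: A quadratic program based approach. arXiv:1906.10091.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

[3] A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57, 2012.

[4] D. Gadginmath, A. Allibhoy, F. Pasqualetti. Constricting tubes for prescribed-time safe control. arXiv:2603.17003.

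[5] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen. Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

[6] Ö. Bingöl. From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964.

[7] M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.* 29, 2003.

[8] Z. Błaszczyk, J. Carrasquel. Topological complexity and efficiency of motion planning algorithms. arXiv:1607.00703.

[9] D. Recio-Mitter. Geodesic complexity of motion planning. arXiv:2002.07693.

[10] M. Gromov. *Asymptotic Invariants of Infinite Groups.* Cambridge University Press, 1993.

[11] A. Nabutovsky. Non-recursive functions, knots "with thick ropes," and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.* 48, 1995.

[12] Undecidability in two-relator presentations and four-manifolds. Preprint, arXiv:2612.23192, 2026.

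[13] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[14] C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, 1972.

[15] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

[16] A. V. Chernavsky, V. P. Leksine. Unrecognizability of manifolds. *Ann. Pure Appl. Logic* 141, 2006.

[17] J. Milnor. *Lectures on the h-Cobordism Theorem.* Princeton University Press, 1965.

[18] E. C. Zeeman. Twisting spun knots. *Trans. Amer. Math. Soc.* 115, 1965.

[19] Y. Li, L. Nirenberg. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations. *Comm. Pure Appl. Math.* 58, 2005.

[20] O. Cornea, G. Lupton, J. Oprea, D. Tanré. *Lusternik–Schnirelmann Category.* AMS, 2003.

[21] J. Dugundji. An extension of Tietze's theorem. *Pacific J. Math.* 1, 1951.

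[22] R. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.

[23] A. N. Dranishnikov, D. Repovš. Embedding up to homotopy type in Euclidean space. *Bull. Austral. Math. Soc.* 47, 1993.

## A Proof of Lemma 1

Put $\theta=q_1/w_1$. Up to a constant, the cost in (2) is
$$J=\tfrac12v^TH_uv+\tfrac12w_1(\delta_1+\theta)^2+\tfrac12w_2\delta_2^2.$$

(i) On $D\setminus S_G$ we have $h_G>0>h_S$. The last two constraints are therefore lower bounds on $\delta_1$ and $\delta_2$ that are affine in $v$ and continuous in $x$. Minimizing over the slacks leaves a jointly continuous cost that is strictly convex in $v$ on a fixed compact box. Hence $v^\star$ is continuous on $D\setminus S_G$, and Filippov solutions are classical there.

The choice $v=0$, $\delta_2=0$, $\delta_1=\alpha(h_G^{1/\mu}+h_G^{-1/\mu})$ is feasible and has bounded cost near $\partial S_S$. So $|\delta_2^\star|\le b$ near $\partial S_S$ for some $b$, and $\dot h_S\le b|h_S|$ there. Thus no solution from $D$ reaches $\partial S_S$.

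If $\delta_1^\star\le2\alpha r$ with $0\le r<1$, then outside $S_G$ the function $z=h_G^{1/\mu}$ satisfies
$$\dot z\le-\frac\alpha\mu(z^2-2rz+1)<0.$$
Every solution therefore enters $S_G$ by the time $\frac\mu\alpha\int_0^\infty\frac{dz}{z^2-2rz+1}$ and cannot leave it. This time equals $T_{ud}$ for $r=0$, and it is at most $2T_{ud}/\sqrt{1-r^2}$ in general.

(ii) By the disc theorem [22], there is a diffeomorphism $\Psi:S_S\to\mathbb D^n$ that takes $S_G$ to the concentric ball of radius $\frac12$. Let $h_G=\|\Psi\|^2-\frac14$, extended smoothly so that it is proper and positive outside $S_S$.

On $S_S\setminus\operatorname{int}(S_G)$, the field $Y=-\nabla h_G/\|\nabla h_G\|$ has values in $\mathcal U$ and points strictly inward on $\partial S_S$. Hence there are $\kappa,b>0$ such that
$$\nabla h_G\cdot Y\le-\kappa,\qquad\nabla h_S\cdot Y\le b|h_S|.$$
Fix $\theta>0$ with $\theta\max_{S_S}h_G\le\kappa/2$, and set $q_1=\theta w_1$. For large $T_{ud}$, the term containing $\alpha$ in (2) is at most $\kappa/2$ in absolute value. Then $(Y,-\theta,b)$ is feasible, with cost $J\le J_0$ for a constant $J_0$ independent of $w_1$ and $T_{ud}$. Every point with $\delta_1\ge0$ has $J\ge w_1\theta^2/2$. Taking $w_1>2J_0/\theta^2$ gives $\delta_1^\star<0$. ∎

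## B Proof of Lemma 3

Let $E$ be the exterior of the square knot in $\mathbb S^3$. As for every knot, a meridian induces an isomorphism on homology and normally generates $\pi_1(E)$. Since the knot is non-trivial, the torus $\partial E$ is $\pi_1$-injective.

The exterior of the unknotted sphere in (F4) is $\mathbb D^3\times\mathbb S^1$, and the boundary circles $\{\mathrm{pt}\}\times\mathbb S^1$ are meridians. A thin slab about the equatorial $\mathbb S^3$ cuts out of this exterior a copy $Q$ of $E\times[-1,1]$. This copy meets the boundary in the product of an annulus with $\mathbb S^1$. Write $\mathbb D^3=\mathbb D^2\times\mathbb D^1$ so that the annulus is $\mathbb S^1\times\mathbb D^1$. Then
$$Q\subset\mathbb D^2\times\mathbb D^1\times\mathbb S^1,\qquad Q\cap\partial(\mathbb D^2\times\mathbb D^1\times\mathbb S^1)=\mathbb S^1\times\mathbb D^1\times\mathbb S^1\cong\partial E\times[-1,1].\tag{4}$$
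The circles in the last factor are meridians of $E$.

We argue by induction on $n$. For $n=3$, let $M=E$, and let $\Delta$ be the part of the tubular neighborhood of the knot that lies over an arc. Then $M\cup\Delta$ is a ball, $c$ is a meridian, and $F$ is an annulus parallel to $c$. The inclusion of $\partial E$ gives (d).

Given $(M,\Delta)$ in dimension $n$, define
$$M'=(M\times\mathbb S^1)\cup(Q\times\mathbb D^{n-3})\subset(M\cup\Delta)\times\mathbb S^1.$$
By (4), the two pieces meet exactly in $\mathbb S^1\times\mathbb D^{n-2}\times\mathbb S^1$. This set lies in the boundary of both pieces and deformation retracts to $c\times\mathbb S^1$. Choose an $(n-1)$-disc $B\subset\operatorname{int}(F)$, and attach the new handle $\Delta'=B\times\mathbb D^2$ along $B\times\mathbb S^1$. Its attaching circle $c'=\{\mathrm{pt}\}\times\mathbb S^1$ is homotopic in $M'$ to a meridian of $E$.

(a) Place $M\cup\Delta$ in an open half-space of $\mathbb R^n$. Its boundary is connected because $F$ is, so its complement in the half-space is connected. Run a thin tube $B\times[0,1]$ through the complement from $B$ to the bounding hyperplane. Rotating about that hyperplane in $\mathbb R^{n+1}$ embeds $(M\cup\Delta)\times\mathbb S^1$, and the tube sweeps out $\Delta'$. Using squares instead of circles makes the rotation PL.

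(b) The inclusion $c\times\mathbb S^1\subset M\times\mathbb S^1$ is an isomorphism on homology. By Mayer–Vietoris, so is $Q\subset M'$, and hence so is $c'\subset M'$. By van Kampen's theorem,
$$\pi_1(M')=(\pi_1(M)\times\mathbb Z)\ast_{\mathbb Z^2}\pi_1(E).\tag{5}$$
Killing $c'$ kills the factor $\mathbb Z$ and all of $\pi_1(E)$. It therefore kills $c$, and hence $\pi_1(M)$.

(c) With $F^-=F\setminus\operatorname{int}(B)$, we have
$$F'=(F^-\times\mathbb S^1)\cup(E\times\mathbb S^{n-3}),$$
glued along $\partial F\times\mathbb S^1\cong\partial E\times\mathbb S^{n-3}$. This set is connected. Each component of the second piece is attached along a connected set. Hence $\pi_1(F')$ is generated by $\pi_1(F^-\times\mathbb S^1)$ and the groups of the copies $E\times\{q\}$. For $n=4$, the additional circle $\mathbb S^{n-3}$ already lies in the first piece.

The group $\pi_1(F^-)$ is normally generated by the curves $\mathbb S^1\times\{q\}$. For $n=3$, this holds because $F^-$ is a pair of pants and these are two of its boundary curves. For $n\ge4$, it follows from the induction hypothesis, since removing $B$ does not change $\pi_1(F)$.

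Now kill the circle factor of $F^-\times\mathbb S^1$. This kills the group of every copy of $E$, then the curves $\mathbb S^1\times\{q\}$, and then $\pi_1(F^-)$. This proves (c).

(d) The group $\mathbb Z^2$ in (5) injects into the first factor because $c$ has infinite order. It injects into the second because $\partial E$ is $\pi_1$-injective. Hence $\pi_1(M)\times\mathbb Z$ injects into $\pi_1(M')$, and $\tau\times\mathrm{id}:\mathbb T^n\to M'$ is injective on $\pi_1$. ∎

## C Proof of Lemma 4

**An abstract complex.** For $n\ge6$, take the presentation complex $Y_0$ of the group $G$ in (F2). It has $H_1(Y_0)=0$, and $H_2(Y_0)$ is free abelian. Since $H_2(G)=0$, Hopf's theorem shows that $\pi_2(Y_0)\to H_2(Y_0)$ is onto. Search for simplicial maps of 2-spheres that represent a basis of $H_2(Y_0)$, and attach 3-cells along them. The result is an acyclic 3-complex with fundamental group $G$.

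For $n=4,5$, the presentation complex of the input is already acyclic, since it has $H_1=0$ and Euler characteristic 1.

In either case, let $a_1,\dots,a_r$ be the generators of $G$, where we may assume $r\ge1$. Let $Y$ be the wedge of $2r$ copies of the acyclic complex. In the free product $\pi_1(Y)$, put
$$g=a_1^{(1)}a_1^{(2)}a_2^{(3)}a_2^{(4)}\cdots a_r^{(2r-1)}a_r^{(2r)},$$
where the superscript denotes the copy. If $G$ is trivial, then $Y$ is acyclic and simply connected, and hence contractible. Otherwise, $g$ is a product of at least two non-trivial elements from distinct factors, so it has infinite order.

It remains to embed $Y$ up to homotopy, with $C$ representing $g$. This is a relative form of Stallings' embedding theorem; see [23].

**The case $n\ge6$.** Attach an annulus to $Y$ along a loop representing $g$. Triangulate the result so that the free end $C$ is a 3-cycle spanning no 2-simplex. Send the vertices of $C$ to a rational triangle in $\Pi$. Send the other vertices to rational points of $\{x_n>0\}$, so that any $n+1$ vertices are affinely independent. Extend linearly to a map $f$. Only $C$ is mapped into $\Pi$.

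Two simplices have at most eight vertices in total. For $n\ge7$, the map $f$ is therefore an embedding, and we take $V=f(Y)$.

For $n=6$, only disjoint 3-simplices can meet improperly, and each such pair meets in at most one point. After a rational subdivision, choose a tree $A\subset Y$ that contains all preimages of these points. Choose a rational point $z\in\{x_6>0\}$ outside every affine hull of an edge of $f(A)$ together with a simplex of $f(Y)$. These finitely many hulls have dimension at most 5, so $z$ exists.

The cone $K$ from $z$ over $f(A)$ meets $f(Y)$ exactly in $f(A)$. Put $V=f(Y)\cup K$. Then $f$ induces a homeomorphism $Y/A\cong V/K$. Since $A$ and $K$ are contractible, $f:Y\to V$ is a homotopy equivalence.

**The cases $n=4,5$.** Let $W\subset\mathbb R^3$ be a thickened planar region with one hole for each generator of $Y$. Draw the relators and $g$ as disjoint polygons in $W$. Choose the crossings so that the diagram is descending. This preserves the homotopy classes in $W$ and makes the polygons an unlink in $\mathbb R^3$.

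Search for a rational PL homeomorphism of $\mathbb R^3$ that takes these polygons to the boundaries of disjoint triangles, with the polygon $C$ of $g$ in $\mathbb R^2\times\{0\}$. Apply it to $W$, and let $\Theta$ be the union of the filled triangles of the relators. Then
$$V=(C\times[0,1])\cup(W\times\{1\})\cup(\partial\Theta\times[1,2])\cup(\Theta\times\{2\})\subset\mathbb R^4\subset\mathbb R^n$$
is homotopy equivalent to $Y$ and meets $\Pi$ exactly in $C\times\{0\}$. ∎

## D Proof of Lemma 5

**Step 1: a polyhedron.** Fix $M$, $\Delta$ and $\tau$ from Lemma 3; they do not depend on $e$. After a small perturbation of the vertices and simplicial approximation, all three are rational and PL. Choose rational affine coordinates so that, near the origin, the core disc $\mathbb D^2\times\{0\}$ of $\Delta$ coincides with $\Pi$ and misses $M$.

Shrink the polyhedron $V$ of Lemma 4 into this neighborhood. Let $Z$ be the union of $V$ and the annulus of the core disc between $c$ and $C$, and put $X=M\cup Z$. Then $M\cap Z=c$, $\dim Z\le3$, and $Z\simeq V$, with $c$ corresponding to $C$. By Lemma 3(b) and Mayer–Vietoris, $X$ is acyclic.

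If $e$ is not positive, then $\pi_1(X)=\pi_1(M)\ast_{\mathbb Z}\pi_1(V)$, and $\mathbb Z$ injects into both factors. Hence $\tau$ is injective on $\pi_1$ as a map into $X$.

If $e$ is positive, then $Z$ is contractible and $\pi_1(X)=\pi_1(M)/\langle\!\langle c\rangle\!\rangle=1$. So $X$ is contractible.

In the positive case, let $\mathcal N$ be a regular neighborhood of $X$. The set $\mathcal N\setminus\operatorname{int}(M)$ is a regular neighborhood of $\partial M\cup Z$ in $\mathbb R^n\setminus\operatorname{int}(M)$. Hence $\mathcal N\setminus M\simeq\partial M\cup Z$. By Lemma 3(c), $\partial M$ is connected and $c$ normally generates its fundamental group. So $\mathcal N\setminus M$ is simply connected. For $n\ge6$, the polyhedron $Z$ has codimension at least 3, and general position shows that
$$\mathcal N\setminus X\ \text{is simply connected}.\tag{6}$$

**Step 2: a polynomial neighborhood.** Let $P(x)$ be the product of the squared Euclidean distances from $x$ to the simplices of $X$. This function is semialgebraic and proper, has a locally Lipschitz gradient, and vanishes exactly on $X$. By (F1), we can compute a rational $\varepsilon>0$ such that $P$ has no critical value in $(0,4\varepsilon]$.

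Using (F1), search for a rational polynomial $h$ such that
$$h<0\ \text{on }\{P\le\varepsilon\},\qquad h>0\ \text{on }\{P\ge2\varepsilon\},\qquad\nabla h\cdot\nabla P>0\ \text{on }\{\varepsilon\le P\le2\varepsilon\}.\tag{7}$$
To see that one exists, take an integer $b$ with $\{P\le4\varepsilon\}\subset\{\|x\|<b\}$. Approximate $P-\frac32\varepsilon$ in $\mathcal C^1$ on $\{\|x\|\le2b\}$ by a rational polynomial, and add $(\|x\|/b)^{2j}$. For large $j$, the added term is $\mathcal C^1$-small on $\{P\le2\varepsilon\}$ and dominates the polynomial on $\{\|x\|\ge2b\}$. So (7) holds.

Let $S=\{h\le0\}$. By (7), each gradient line of $P$ in $\{0<P<3\varepsilon\}$ crosses $\partial S$ exactly once, and transversally. Thus $S$ is a compact smooth domain, and $\partial S\simeq S\setminus X$. Moreover, $S$ and $\{P<3\varepsilon\}$ deformation retract along these lines to every $\{P\le\varepsilon'\}$ with $0<\varepsilon'\le\varepsilon$. The same holds after removing $X$.

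Choose two such sublevel sets and two nested regular neighborhoods of $X$ with
$$\{P\le\varepsilon_1\}\subset\mathcal N_1\subset\{P\le\varepsilon_2\}\subset\mathcal N_2.$$
Both composites of two consecutive inclusions are homotopy equivalences, with or without $X$ removed. Hence so is each inclusion. It follows that $X\subset S$ and $X\subset\{P<3\varepsilon\}$ are homotopy equivalences, and that $\partial S\simeq\mathcal N_1\setminus X$.

In particular, $S$ is connected. If $e$ is positive, then $S$ is contractible, and for $n\ge6$ it is a ball by (6) and (F3). If $e$ is not positive, then $\tau$ is injective on $\pi_1$ as a map into $\{P<3\varepsilon\}$.

**Step 3: normalization.** Translate a vertex of $X$ to the origin. Compute $L$ as in Lemma 2(i), shrink all sets and $\tau$ by the factor $L$, and clear denominators in the transformed $h$ to obtain $h_S$. This gives (i) and preserves (ii).

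Finally, use (F1) to find $m$ with $\{\|x\|\le1/m\}\subset D$, and a rational $\eta>0$ such that $\Omega$ lies in the transformed set $\{P<3\varepsilon\}$. A loop that is null-homotopic in $\Omega$ is null-homotopic in this larger set, so (iii) follows. ∎
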